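\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Bin}{\operatorname{Bin}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Optimal exponents in higher order Talagrand inequalities]{Optimal exponents in Talagrand inequalities of order two and higher for Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tanguy's second order Talagrand inequality, in the form given to it by later authors, bounds the Fourier weight of a Boolean function on the levels $\geq k$ by the second moment of a logarithmically weighted norm of its derivatives of order $k$. We prove, for the uniform measure on the discrete cube and every $k\geq2$, that the first moment suffices, even after the small values of this norm are discarded. No smaller exponent is possible, and the statement is false for $k=1$. We also show that, for Boolean functions, the Eldan--Gross inequality of order $k$, obtained by Han and Li for moments of order $p\geq1$, holds at the optimal exponent $p=1/k$. For $p>1/k$, the sum of the squared influences in that inequality can be replaced by the largest influence. Constants depend on $k$ and $p$, but not on the dimension. A refinement of the Kahn--Kalai--Linial theorem of order $k$ follows. The proofs use random restrictions, hypercontractivity and a stopping argument.
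\end{abstract}
\maketitle

\section{Introduction}

Influences measure how much a Boolean function depends on its variables, and lower bounds on them are among the basic tools of Boolean analysis (cf. \cite{Odo}). We first fix the setting. Let $\mu$ be the uniform measure on $C_n=\{-1,1\}^n$. A function on $C_n$ is called Boolean if it takes values in $\{-1,1\}$. For $i\in[n]=\{1,\ldots,n\}$ and $S\subset[n]$, put
\[
\partial_if(x)=\frac{f(x^{i\to1})-f(x^{i\to-1})}2,\qquad \partial_S=\prod_{i\in S}\partial_i,
\]
where $x^{i\to\pm1}$ is $x$ with its $i$-th coordinate set to $\pm1$.

\begin{defn}
The influence of a nonempty set $S$ on a Boolean function $f$ is $I_S=I_S(f)=\mu(\partial_Sf\neq0)$. We write $I_i=I_{\{i\}}$. For $k\geq1$, we define two functions on $C_n$ by
\[
|\nabla^kf|=\bigg(\sum_{|S|=k}|\partial_Sf|^2\bigg)^{1/2},\qquad
G_kf=\bigg(\sum_{|S|=k}\frac{|\partial_Sf|^2}{[1+\log(1/I_S)]^k}\bigg)^{1/2},
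\]
omitting the terms with $I_S=0$.
\end{defn}

\begin{rem}
If $|S|=k$, the nonzero values of $|\partial_Sf|$ lie in $[2^{1-k},1]$. Hence $I_S$ agrees, up to factors depending on $k$, with the quantities $\|\partial_Sf\|_1$ and $\|\partial_Sf\|_2^2$ used in \cite{Tan,Prz,HL}.
\end{rem}

Kahn, Kalai and Linial \cite{KKL} proved that $\max_iI_i\geq c\Var(f)\log n/n$, and the tribes function of Ben-Or and Linial \cite{BL} attains this order. Their theorem is a consequence of Talagrand's inequality \cite{Tal94}, which for Boolean functions reads $\Var(f)\leq C\,\E(G_1f)^2$. Tanguy found a version at order two. In our notation, the main theorem of \cite{Tan} is the following.

\begin{thm}[Tanguy]\label{thm.tanguy}
For every sufficiently small $\eta\in(0,1)$ there is $C>0$ such that every Boolean function $f$ satisfies
\begin{equation}\label{eq.tanguy}
\Var(f)\leq C\Big(\sum_{i=1}^nI_i^{1+\eta}+\E(G_2f)^2\Big).
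\end{equation}
\end{thm}

Let $W^{\geq k}(f)=\sum_{|U|\geq k}\hat f(U)^2$ be the Fourier weight of $f$ on the levels at least $k$. The work of Oleszkiewicz \cite{Ole} for $k=2$, and of Przyby\l owski \cite{Prz} for all $k$, brought \eqref{eq.tanguy} to the form
\begin{equation}\label{eq.known}
W^{\geq k}(f)\leq C(k)\,\E(G_kf)^2.
\end{equation}
Han and Li \cite{HL} extended \eqref{eq.known} to bounded real functions. They also proved higher order versions of Talagrand's isoperimetric inequality \cite{Tal93} and of the Eldan--Gross inequality \cite{EG}. For Boolean functions, \cite[Theorems 1.6 and 1.9]{HL} give the following.

\begin{thm}[Han--Li]\label{thm.HL}
Let $k\geq1$ and $1\leq p<2$. Let $f$ be Boolean with $W=W^{\geq k}(f)>0$, and put $M=\sum_{|S|=k}I_S^2$. Then
\[
\E|\nabla^kf|^p\geq c(k,p)\,W\Big[\log\Big(\frac eW+\frac1M\Big)\Big]^{kp/2}.
\]
\end{thm}

Inequality \eqref{eq.known} gives each set $S$ its own logarithmic gain, but it requires a second moment. Theorem \ref{thm.HL} allows a first moment, but its gain is common to all sets, and it disappears when $W$ and $M$ are bounded below, however small the influences are. At first order the two advantages cannot be combined, because $\E G_1f\to0$ for the majority functions. Our main result is that they can be combined from order two on.

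\begin{thm}\label{thm.main}
Let $k\geq2$. There are $c,C>0$, depending only on $k$, such that for every $n$ and every Boolean function $f$ on $C_n$,
\begin{equation}\label{eq.main}
W^{\geq k}(f)\leq C\,\E\big[G_kf\,\one_{\{G_kf\geq c\}}\big].
\end{equation}
Moreover, with numerical constants $c,C>0$,
\begin{equation}\label{eq.main2}
\Var(f)\leq\max_iI_i^2+C\,\E\big[G_2f\,\one_{\{G_2f\geq c\}}\big].
\end{equation}
\end{thm}

\begin{rem}
\begin{enumerate}
\item Since $u\one_{\{u\geq c\}}\leq u^2/c$, the theorem contains \eqref{eq.tanguy} and \eqref{eq.known}. The gain can be polynomial in $n$. For majority, $\E G_2f$ has order $\sqrt n/\log n$, while $\E(G_2f)^2$ has order $n^{3/2}/\log^2n$.
\item The linear growth in $G_kf$ cannot be replaced by any sublinear growth (Proposition \ref{prop.sharp}). Thus, for $k\geq2$ and $p>0$, a bound $W^{\geq k}(f)\leq C(k,p)\E(G_kf)^p$ holds for all Boolean functions if and only if $p\geq1$.
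\end{enumerate}
\end{rem}

With a logarithmic gain common to all sets, the exponent can be lowered further, below the range where $\|\cdot\|_p$ is a norm.

\begin{thm}\label{thm.frac}
Let $k\geq2$. Let $f$ be Boolean with $W=W^{\geq k}(f)>0$, and put $M=\sum_{|S|=k}I_S^2$ and $\tau=\max_{|S|=k}I_S$. Then
\begin{equation}\label{eq.critical}
\E|\nabla^kf|^{1/k}\geq c(k)\,W\Big[\log\Big(\frac eW+\frac1M\Big)\Big]^{1/2},
\end{equation}
and, for every $p>1/k$,
\begin{equation}\label{eq.supercritical}
\E|\nabla^kf|^p\geq c(k,p)\,W\Big[\log\frac e\tau\Big]^{kp/2}.
\end{equation}
\end{thm}

We have $\tau\leq\sqrt M$, and also $\tau\leq C(k)W$ by \eqref{eq.cover} and \eqref{eq.small} below. So \eqref{eq.supercritical} strengthens Theorem \ref{thm.HL} even when $p\geq1$. The threshold is again exact: \eqref{eq.supercritical} fails at $p=1/k$, and for $p<1/k$ even the bound $\E|\nabla^kf|^p\geq cW$ fails. The first order counterparts of Theorem \ref{thm.frac} are in \cite{EG} and \cite[Corollary 1.6]{EKLM}. Unlike \cite{HL}, we treat Boolean functions only, and we do not optimize the dependence on $k$.

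As an application, we refine the bound $\max_{|S|=k}I_S\geq cW^{\geq k}(f)(\log n/n)^k$ of \cite{Prz} for functions whose derivatives of order $k$ are supported on a small set.

\begin{cor}\label{cor.kkl}
Let $k\geq2$, let $f$ be Boolean on $C_n$ with $W=W^{\geq k}(f)>0$, and put $\beta=\mu(|\nabla^kf|>0)$. Then either some set $S$ of size $k$ has $I_S\geq n^{-2k/3}$, or some set $S$ of size $k$ has
\[
I_S\geq c(k)\,W\max\Big(1,\frac W\beta\Big)^{2k-1}\Big(\frac{\log n}n\Big)^k.
\]
\end{cor}

Section \ref{two} collects the tools, and Theorem \ref{thm.main} is proved in Section \ref{three}. Section \ref{four} treats exponents below one and contains the proofs of Theorem \ref{thm.frac} and Corollary \ref{cor.kkl}. Section \ref{five} gives the examples showing optimality and two open questions.

\section{Framework and tools}\label{two}

From now on $k\geq2$ is fixed. The letter $S$ always denotes a set of $k$ coordinates. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $k$ and may change from line to line.

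\subsection{Some facts about Fourier expansions}

Every $f:C_n\to\R$ can be written as $f=\sum_U\hat f(U)x_U$, where $x_U=\prod_{i\in U}x_i$. Then $\partial_Sf=\sum_{U\supset S}\hat f(U)x_{U\setminus S}$. We put $W^{=k}(f)=\sum_S\hat f(S)^2$. For Boolean $f$,
\begin{equation}\label{eq.boolean}
|\hat f(\{i\})|\leq I_i(f)=\sum_{U\ni i}\hat f(U)^2.
\end{equation}
We use two known theorems. For the first one, see \cite[Chapter 9]{Odo}.

\begin{thm}[Bonami--Beckner]
For $g:C_n\to\R$ and $0<\rho\leq1$,
\begin{equation}\label{eq.hyper}
\sum_U\rho^{|U|}\hat g(U)^2\leq\|g\|_{1+\rho}^2.
\end{equation}
\end{thm}

The second one is due to Friedgut, Kalai and Naor \cite{FKN} for $k=2$, and to Kindler and Safra \cite{KS} in general. Another proof is in \cite[Section 8]{DFH}.

\begin{thm}[Kindler--Safra]\label{thm.KS}
For every Boolean function $f$ there is a Boolean function $h$ of degree at most $k-1$ such that $\|f-h\|_2^2\leq CW^{\geq k}(f)$.
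\end{thm}

\subsection{Random restrictions}

For $J\subset[n]$, let $f_{J,x}$ be the function on $\{-1,1\}^J$ obtained from $f$ by freezing the coordinates outside $J$ at their values in $x$. If $x$ has law $\mu$ and $T\subset J$, Parseval's identity gives
\begin{equation}\label{eq.restriction}
\E\,\widehat{f_{J,x}}(T)^2=\sum_{U\cap J=T}\hat f(U)^2.
\end{equation}
Let $\xi_1,\ldots,\xi_n$ be uniform on $[0,1]$, independent of each other and of $x$. For $0\leq t\leq1$, set
\[
J_t=\{i:\xi_i\leq t\},\qquad f_t=f_{J_t,x},\qquad F(t)=\E W^{\geq k}(f_t).
\]
By \eqref{eq.restriction},
\begin{equation}\label{eq.F}
F(t)=\sum_U\p\big(\Bin(|U|,t)\geq k\big)\hat f(U)^2.
\end{equation}
Hence $F$ is a polynomial, nondecreasing on $[0,1]$, and $F(t)=O(t^k)$ at the origin. Differentiation gives
\begin{equation}\label{eq.Fprime}
tF'(t)=k\sum_{|U|\geq k}\binom{|U|}kt^k(1-t)^{|U|-k}\hat f(U)^2=k\,\E W^{=k}(f_t).
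\end{equation}
Evaluating beta integrals, we obtain
\begin{align}
k\int_0^1\E W^{=k}(f_t)\frac{dt}t&=W^{\geq k}(f),\label{eq.rep}\\
(k-1)\int_0^1F'(t)\frac{dt}t&=\sum_{|U|\geq k}|U|\hat f(U)^2.\label{eq.rep2}
\end{align}
Up to a change of variable, \eqref{eq.rep} is the semigroup representation of \cite[Proposition 4.1]{Prz}. The idea of proving isoperimetric inequalities by estimating one Fourier level of a random restriction comes from Eldan, Kindler, Lifshitz and Minzer \cite{EKLM}.

\subsection{Influences and covers}

We shall count each nonzero derivative at only some vertices of the corresponding face. This is in the spirit of the one-sided and robust inequalities of \cite{Tal93,KMS,EKLM}.

\begin{defn}
A set $\cE\subset C_n$ is a cover of a Boolean function $f$ if, whenever $\partial_Sf(x)\neq0$, some point of $\cE$ agrees with $x$ outside $S$. Given a cover and $J\subset[n]$, put
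\[
r_J(x)=\one_{\cE}(x)\,\big(\#\{S\subset J:\partial_Sf(x)\neq0\}\big)^{1/k},\qquad r=r_{[n]}.
\]
\end{defn}

If $h$ has degree at most $k-1$, then $\partial_Sh=0$ for all $S$, so $\{f\neq h\}$ is a cover of $f$. Since $\partial_Sf$ does not depend on the coordinates in $S$, every cover satisfies
\begin{equation}\label{eq.cover}
|\hat f(S)|\leq I_S\leq2^k\mu\big(\cE\cap\{\partial_Sf\neq0\}\big).
\end{equation}
The trace of $\cE$ on a subcube with free coordinates $J$ is a cover of the restriction of $f$. The function $r$ associated with this restricted pair is $r_J$.

Note that $r_J\leq\min(r,|J|)$ and that $r_J$ takes values in $\{0\}\cup[1,\infty)$. For fixed $x$ we have $\E_\xi r_{J_t}^k=t^kr^k$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq.scaling}
\E_\xi\,r_{J_t}^q\leq\min\big((tr)^k,(tr)^q\big),\qquad0<q\leq k.
\end{equation}
Finally,
\begin{equation}\label{eq.rgrad}
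r\leq4|\nabla^kf|^{2/k}.
\end{equation}

\section{Proof of Theorem \ref{thm.main}}\label{three}

We first bound the total influence carried by the levels $\geq k$ in terms of $r$. We then split the Fourier weight into low and high frequencies, with a threshold that depends on the coordinates involved, and estimate the two parts separately.

\subsection{A bound on the total influence}

\begin{prop}\label{prop.total}
For every Boolean function $f$ and every cover of $f$,
\begin{equation}\label{eq.total}
\sum_{|U|\geq k}|U|\hat f(U)^2\leq C\,\E r.
\end{equation}
\end{prop}

Fix $n$, and let $K$ be the best constant in \eqref{eq.total} over all Boolean functions of at most $n$ variables and all their covers. There are finitely many such pairs, and $\E r=0$ forces $f$ to have degree less than $k$ by \eqref{eq.cover}. So $K$ is finite. Applying its definition to $f_{J,x}$ and averaging with \eqref{eq.restriction}, we get
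\begin{equation}\label{eq.block}
\sum_{|U\cap J|\geq k}|U\cap J|\,\hat f(U)^2\leq K\,\E r_J\qquad\text{for every }J.
\end{equation}
We shall bound $K$ in terms of itself by means of the next lemma. The separation of large and small first level coefficients of a restriction, used in its proof, goes back to Bourgain \cite{Bou}.

\begin{lem}\label{lem.level}
Let $0<\delta\leq\delta_0=9^{-k}/(8k(k+1))$. For every Boolean function $f$ of at most $n$ variables and every cover of $f$,
\[
W^{=k}(f)\leq\frac{W^{\geq k}(f)}{4k}+2^k\delta^{-3k}\mu(r>0)+4\cdot9^kK\,\E\min(\delta r,\sqrt r).
\]
\end{lem}

\begin{proof}
Put $\gamma_i=\sum_{U\ni i}3^{1-|U|}\hat f(U)^2$ and $L=\{i:\gamma_i\leq\delta^3\}$, and let
\[
V=\sum_{U\cap L\neq\emptyset}\hat f(U)^2,\qquad V_0=\sum_{U\cap L\neq\emptyset,\ |U|\leq k}\hat f(U)^2.
\]
Since $m3^{1-m}\leq1$ for integers $m\geq1$, we have $\sum_i\gamma_i\leq1$ and $\sum_{i\in L}\gamma_i\leq V$. In particular, at most $\delta^{-3}$ coordinates lie outside $L$. Using \eqref{eq.cover} for the sets $S$ disjoint from $L$, we get
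\begin{equation}\label{eq.heavy}
W^{=k}(f)\leq V_0+2^k\delta^{-3k}\mu(r>0).
\end{equation}

It remains to bound $V_0$. Let $J=J_{8/9}$ and $g=f_{8/9}$. Set $a_i=\hat g(\{i\})$ for $i\in L\cap J$, and $a_i=0$ otherwise. By \eqref{eq.restriction},
\begin{equation}\label{eq.second}
\E\sum_ia_i^2=\frac89\sum_U|U\cap L|\,9^{1-|U|}\hat f(U)^2\geq9^{-k}V_0.
\end{equation}
For $i\in L$ we have $a_i=\one_{\{i\in J\}}\sum_{U\ni i}\hat f(U)y_{U\setminus\{i\}}$, where $y_j=x_j\one_{\{j\notin J\}}$. The variables $y_j$ are independent and symmetric, with $\E y_j^2=\E y_j^4=1/9$. If $(P,Q)$ is independent of $y_j$, then
\[
\E(P+y_jQ)^4=\E P^4+\tfrac23\E P^2Q^2+\tfrac19\E Q^4\leq\big(\|P\|_4^2+\tfrac13\|Q\|_4^2\big)^2.
\]
By induction on the number of variables, as in Bonami's lemma, $\|\sum_Tb_Ty_T\|_4^2\leq\sum_T3^{-|T|}b_T^2$ for all real coefficients $b_T$. Therefore
\begin{equation}\label{eq.fourth}
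\E\sum_ia_i^4\leq\sum_{i\in L}\gamma_i^2\leq\delta^3V.
\end{equation}

Now fix $J$ and the frozen coordinates, and write $\E'$ for the average over the free coordinates. For $s>0$, the set $H_s=\{i:|a_i|>s\}$ is contained in $L\cap J$, and $|H_s|\leq s^{-2}$ by Parseval's identity. Distinguishing the cases $|a_i|>\delta$ and $|a_i|\leq\delta$, and using \eqref{eq.boolean} for $g$, we find
\begin{align*}
\sum_ia_i^2&\leq\delta^{-2}\sum_ia_i^4+\sum_{i\in J}\min(|a_i|,\delta)\,I_i(g)\\
&=\delta^{-2}\sum_ia_i^4+\int_0^\delta\sum_{i\in H_s}I_i(g)\,ds.
\end{align*}
By \eqref{eq.boolean} and \eqref{eq.block}, both applied to $g$,
\[
\sum_{i\in H_s}I_i(g)=\sum_T|T\cap H_s|\,\hat g(T)^2\leq k\sum_{T\cap L\neq\emptyset}\hat g(T)^2+K\,\E'\min(r,s^{-2}).
\]
The last sum has expectation at most $V$ by \eqref{eq.restriction}. Also,
\[
\int_0^\delta\min(r,s^{-2})\,ds\leq2\min(\delta r,\sqrt r).
\]
Taking expectations and using \eqref{eq.second} and \eqref{eq.fourth}, we arrive at
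\[
9^{-k}V_0\leq(k+1)\delta V+2K\,\E\min(\delta r,\sqrt r).
\]
Since $V\leq V_0+W^{\geq k}(f)$ and $9^k(k+1)\delta\leq1/(8k)$, it follows that
\[
V_0\leq\frac{W^{\geq k}(f)}{4k}+4\cdot9^kK\,\E\min(\delta r,\sqrt r).
\]
Together with \eqref{eq.heavy}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.total}]
Let $0<\delta\leq\delta_0$. We have $\one_{\{r>0\}}\leq r^{3/4}$ and $\min(\delta r,\sqrt r)\leq\sqrt\delta\,r^{3/4}$. Apply Lemma \ref{lem.level} to $f_t$ and average. By \eqref{eq.Fprime} and \eqref{eq.scaling},
\[
tF'(t)\leq\frac14F(t)+C\big(\delta^{-3k}+K\sqrt\delta\big)\,\E\min\big((tr)^k,(tr)^{3/4}\big).
\]
We integrate this inequality over $[0,1]$ against $dt/t^2$. All integrals converge because $k\geq2$. Moreover,
\[
\int_0^1F(t)\frac{dt}{t^2}=\int_0^1F'(t)\Big(\frac1t-1\Big)dt\leq\int_0^1F'(t)\frac{dt}t
\]
and
\[
\int_0^\infty\min\big((tr)^k,(tr)^{3/4}\big)\frac{dt}{t^2}=\Big(\frac1{k-1}+4\Big)r.
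\]
In view of \eqref{eq.rep2}, the left-hand side of \eqref{eq.total} is thus at most $C(\delta^{-3k}+K\sqrt\delta)\E r$. This holds for every function of at most $n$ variables and every cover, so
\[
K\leq C\delta^{-3k}+C\sqrt\delta\,K.
\]
Choose $\delta$, depending only on $k$, such that $C\sqrt\delta\leq1/2$. Then $K$ is bounded independently of $n$.
\end{proof}

From now on we use \eqref{eq.block} and Lemma \ref{lem.level} with $K\leq C$.

\subsection{Low frequencies}\label{sec.low}

The following notation is kept until the end of Section \ref{four}. Let $f$ be Boolean with $W=W^{\geq k}(f)>0$, and let $h$ be given by Theorem \ref{thm.KS}. We work with the cover $\cE=\{f\neq h\}$, which satisfies
\begin{equation}\label{eq.small}
\mu(\cE)=\tfrac14\|f-h\|_2^2\leq CW.
\end{equation}
As in Talagrand's proof \cite{Tal94}, we share the Fourier weight among the coordinates:
\[
\kappa_i=\sum_{U\ni i,\ |U|\geq k}\frac{\hat f(U)^2}{|U|},\qquad\sum_i\kappa_i=W\leq1.
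\]
If $\kappa_i=0$, then $\partial_Sf=0$ for every $S\ni i$, and we omit such coordinates and sets. For the others, define integers $\ell_i,\ell_S\geq1$ and blocks $B_\ell$ by
\[
e^{-\ell_i}<\kappa_i\leq e^{1-\ell_i},\qquad\ell_S=\max_{i\in S}\ell_i,\qquad B_\ell=\{i:\ell_i=\ell\}.
\]
Then
\begin{equation}\label{eq.count}
\#\{i:\ell_i\leq\ell\}\leq We^\ell,\qquad\#\{S:\ell_S\leq\ell\}\leq We^{k\ell}.
\end{equation}
Let $\nu$ be the measure on the pairs $(S,U)$ with $S\subset U$ which gives the mass $\hat f(U)^2/\binom{|U|}k$ to $(S,U)$. Its total mass is $W$, and for each $S$,
\begin{equation}\label{eq.marginal}
\sum_{U\supset S}\nu(S,U)\leq\|\partial_Sf\|_2^2\leq I_S.
\end{equation}

\begin{lem}\label{lem.low}
Let $0<\rho<1/2$ and $0<\varepsilon\leq\rho/(2\log(1/\rho))$. For every $\ell\geq1$,
\[
\nu\big(\ell_S=\ell,\ |U|\leq\varepsilon\ell\big)\leq Ce^{-(1/2-\rho)\ell}\big(W+\E r_{B_\ell}\big).
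\]
\end{lem}

\begin{proof}
A given element of $U$ lies in a proportion $k/|U|$ of the sets $S\subset U$. So the left-hand side is at most $k\sum_{i\in B_\ell}\lambda_i$, where
\[
\lambda_i=\sum_{U\ni i,\ k\leq|U|\leq\varepsilon\ell}\frac{\hat f(U)^2}{|U|}\leq\kappa_i\leq e^{1-\ell}.
\]
Let $u=f-h$. We have $\hat u(U)=\hat f(U)$ for $|U|\geq k$, so \eqref{eq.hyper} gives $\lambda_i\leq\rho^{-\varepsilon\ell}\|\partial_iu\|_{1+\rho}^2$. As $\partial_iu$ is integer valued,
\[
\lambda_i^{(1+\rho)/2}\leq\rho^{-\varepsilon\ell}\,\E|\partial_iu|^{1+\rho}\leq e^{\rho\ell/2}\|\partial_iu\|_2^2.
\]
Multiplying by $\lambda_i^{(1-\rho)/2}\leq2e^{-(1-\rho)\ell/2}$, we obtain $\lambda_i\leq2e^{-(1/2-\rho)\ell}\|\partial_iu\|_2^2$. Finally, by \eqref{eq.block} and \eqref{eq.small},
\[
\sum_{i\in B_\ell}\|\partial_iu\|_2^2=\sum_U|U\cap B_\ell|\,\hat u(U)^2\leq k\|u\|_2^2+C\,\E r_{B_\ell}\leq C\big(W+\E r_{B_\ell}\big).\qedhere
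\]
\end{proof}

\subsection{High frequencies}

Put
\[
w_S=1+\log(1/I_S),\qquad R=\E\big[\one_{\cE}\,G_kf\big],
\]
with $w_S=\infty$ if $I_S=0$. The numbers $w_S$ may spread over arbitrarily many scales, so we apply the Cauchy--Schwarz inequality to all scales at once, after stopping an increasing process. This step is inspired by the pathwise method of Eldan and Gross \cite{EG}. The second moment bound in the proof is an instance of the classical energy inequality for increasing processes.

\begin{lem}\label{lem.high}
For every $\theta>0$, we have $\nu\big(|U|\geq\theta w_S\big)\leq C\theta^{-k/2}R$.
\end{lem}

\begin{proof}
Let $t_S=\min(1,1/(\theta w_S))$, and define
\[
q_t=\sum_{S\subset J_t,\ t\leq t_S}\hat f_t(S)^2,\qquad A_t=\int_t^1q_s\frac{ds}s,\qquad A=A_0.
\]
Since $q_t\leq W^{=k}(f_t)$, identity \eqref{eq.rep} shows that $\E A\leq1$. By \eqref{eq.restriction},
\[
\E A=\sum_S\sum_{U\supset S}\hat f(U)^2\int_0^{t_S}t^{k-1}(1-t)^{|U|-k}dt.
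\]
If $m=|U|\geq\theta w_S$, then $t_S\geq1/m$. As $(1-1/m)^m\geq1/4$ for $m\geq2$, the last integral is then at least $1/(4km^k)\geq c/\binom mk$. Hence
\begin{equation}\label{eq.nuA}
\nu\big(|U|\geq\theta w_S\big)\leq C\,\E A.
\end{equation}

Let $\cF_t$ be the $\sigma$-field generated by $J_t$ and the pairs $(\xi_i,x_i)$ with $i\notin J_t$. Then $f_t$, $q_t$ and $A_t$ are $\cF_t$-measurable. Given $\cF_t$, the variables $x_i$ and $\xi_i/t$, for $i\in J_t$, are independent and uniform. So $(f_{st})_{0\leq s\leq1}$ is, conditionally, the restriction process of $f_t$, and \eqref{eq.rep} yields
\[
\E\Big[\int_0^tq_s\frac{ds}s\,\Big|\,\cF_t\Big]\leq\frac{W^{\geq k}(f_t)}k\leq1.
\]
Consequently,
\[
\E A^2=2\,\E\int_0^1q_t\Big(\int_0^tq_s\frac{ds}s\Big)\frac{dt}t\leq2\,\E A.
\]
Since $\min(a,1)\geq a-a^2/4$ for $a\geq0$, we deduce that
\begin{equation}\label{eq.stop}
\E A\leq2\,\E\min(A,1),\qquad\text{where}\quad\min(A,1)=\int_0^1\one_{\{A_t\leq1\}}\,q_t\frac{dt}t.
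\end{equation}

Apply \eqref{eq.cover} to $f_t$, and recall that a nonzero value of $|\partial_Sf|$ is at least $2^{1-k}$. For $S\subset J_t$, this gives
\[
|\hat f_t(S)|\leq4^k\,\E\big[\one_{\cE}(x)|\partial_Sf(x)|\,\big|\,\cF_t\big].
\]
We use this bound for one of the two factors of each square in $q_t$:
\[
\E\min(A,1)\leq4^k\,\E\bigg[\one_{\cE}(x)\int_0^1\sum_{S\subset J_t,\ t\leq t_S}\one_{\{A_t\leq1\}}|\hat f_t(S)|\,|\partial_Sf(x)|\,\frac{dt}t\bigg].
\]
For fixed $(x,\xi)$, the Cauchy--Schwarz inequality in the pair $(S,t)$ bounds the integral by
\[
\min(A,1)^{1/2}\bigg(\sum_S|\partial_Sf(x)|^2\int_0^{t_S}\one_{\{S\subset J_t\}}\frac{dt}t\bigg)^{1/2}.
\]
The first factor is at most $1$. In the second factor, the integral has mean $t_S^k/k\leq(\theta w_S)^{-k}$ with respect to $\xi$, which is independent of $x$. By Jensen's inequality, $\E\min(A,1)\leq4^k\theta^{-k/2}R$. We conclude with \eqref{eq.nuA} and \eqref{eq.stop}.
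\end{proof}

\subsection{End of the proof}

Inequality \eqref{eq.main} is trivial if $W=0$, so we keep the preceding notation. Call $S$ exceptional if $w_S>(k+3)\ell_S$, that is, if $I_S<e^{1-(k+3)\ell_S}$. By \eqref{eq.marginal} and \eqref{eq.count},
\begin{equation}\label{eq.exceptional}
\nu(S\text{ exceptional})\leq\sum_{S\text{ exceptional}}I_S\leq W\sum_{\ell\geq1}e^{1-3\ell}\leq\frac W4.
\end{equation}

Let $N^*(x)$ be the number of exceptional sets with $\partial_Sf(x)\neq0$, so that $\E N^*\leq W/4$. A set $S\subset B_\ell$ which is not exceptional has $w_S\leq(k+3)\ell$. Hence at most $C\ell^kG_kf(x)^2$ such sets satisfy $\partial_Sf(x)\neq0$. Since $k\geq2$ and $N^*$ is an integer,
\[
r_{B_\ell}\leq r_{B_\ell}^{k/2}\leq C\ell^{k/2}\one_{\cE}\,G_kf+N^*,\qquad\text{so}\qquad\E r_{B_\ell}\leq C\ell^{k/2}R+W.
\]
Now apply Lemma \ref{lem.low} with $\rho=1/4$. As $|U|\geq k$, only the values $\ell\geq k/\varepsilon$ contribute. Therefore
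\begin{equation}\label{eq.lowtotal}
\nu\big(|U|\leq\varepsilon\ell_S\big)\leq C\sum_{\ell\geq k/\varepsilon}e^{-\ell/4}\big(W+\ell^{k/2}R\big)\leq\frac W4+CR,
\end{equation}
once $\varepsilon$ is fixed small enough, depending only on $k$.

A pair $(S,U)$ counted in neither \eqref{eq.exceptional} nor \eqref{eq.lowtotal} satisfies $|U|>\varepsilon\ell_S\geq\varepsilon w_S/(k+3)$. By Lemma \ref{lem.high}, these pairs have total mass at most $CR$. Adding the three estimates gives $W\leq W/2+CR$, that is,
\[
W\leq C\,\E\big[\one_{\cE}\,G_kf\big].
\]
By \eqref{eq.small}, if $c$ is small enough, the points where $G_kf<c$ contribute at most $W/2$ to the right-hand side. This proves \eqref{eq.main}.

For $k=2$, the function $h$ of Theorem \ref{thm.KS} is constant or equal to $\pm x_i$ for some $i$. Hence
\[
\Var(f)\leq\max_i\hat f(\{i\})^2+\|f-h\|_2^2\leq\max_iI_i^2+CW^{\geq2}(f),
\]
and \eqref{eq.main2} follows from \eqref{eq.main}. \qed

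\section{Extension to exponents below one}\label{four}

We keep the notation of Section \ref{sec.low}.

\subsection{A bound on Fourier tails}

\begin{prop}\label{prop.tail}
For every real number $d\geq k$, we have $W^{\geq d}(f)\leq Cd^{-1/2}\,\E\sqrt r$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem.level} to $f_t$, with $\delta=\delta_0$ and $K\leq C$. Using $\one_{\{r>0\}}\leq\sqrt r$, \eqref{eq.Fprime} and \eqref{eq.scaling}, we get
\[
tF'(t)\leq\tfrac14F(t)+C\sqrt t\;\E\sqrt r.
\]
Equivalently, $(t^{-1/4}F(t))'\leq Ct^{-3/4}\E\sqrt r$. As $t^{-1/4}F(t)\to0$ at the origin, integration gives $F(t)\leq C\sqrt t\,\E\sqrt r$. For every integer $m\geq d$,
\[
\p\big(\Bin(m,1/d)\geq k\big)\geq\p\big(\Bin(m,1/m)=k\big)\geq\frac1{4k^k}.
\]
So $W^{\geq d}(f)\leq4k^kF(1/d)$ by \eqref{eq.F}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.frac}}

\subsubsection*{The exponent $p=1/k$}
As at first order \cite{EKLM}, we combine the tail bound with the fact that the low levels carry little weight. Let $\sigma=\min(W,\sqrt M)\leq1$ and $Z_d=\sum_{k\leq|U|\leq d}\hat f(U)^2$. We claim that
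\begin{equation}\label{eq.Z}
Z_d\leq C\,12^d\sqrt\sigma\,W.
\end{equation}
By \eqref{eq.hyper} and \eqref{eq.small}, $Z_d\leq3^d\|f-h\|_{4/3}^2\leq C3^dW^{3/2}$. This proves the claim when $\sigma=W$.

For the other case, put $g_S=\sum_{U\supset S}2^{k-|U|}\hat f(U)x_{U\setminus S}$. This is the image of $\partial_Sf$ under the noise operator with parameter $1/2$, which contracts $L^1$. Thus
\[
\|g_S\|_1\leq I_S,\qquad\sum_S\|g_S\|_2^2=\sum_{|U|\geq k}\binom{|U|}k4^{k-|U|}\hat f(U)^2\leq4^kW.
\]
By \eqref{eq.hyper} with $\rho=1/3$, followed by the inequalities of H\"older and Cauchy--Schwarz,
\[
12^{-d}Z_d\leq\sum_S\|g_S\|_{4/3}^2\leq\sum_S\|g_S\|_1\|g_S\|_2\leq2^k\sqrt{MW}.
\]
When $\sigma=\sqrt M\leq W$, we have $\sqrt{MW}\leq\sqrt\sigma\,W$. So \eqref{eq.Z} holds in both cases.

Take $d=\frac1{10}\log(1/\sigma)$, so that $12^d\leq\sigma^{-1/4}$. If $\sigma$ is below a suitable constant depending on $k$, then $d\geq k$ and $Z_d\leq W/2$. In that case $W^{\geq d}(f)\geq W/2$, and we apply Proposition \ref{prop.tail} with this $d$. Otherwise we apply it with $d=k$. Either way,
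\begin{equation}\label{eq.rcritical}
\E\sqrt r\geq cW\sqrt{\log(e/\sigma)}.
\end{equation}
Since $\log(e/W+1/M)\leq2\log(e/\sigma)$, inequality \eqref{eq.critical} follows from \eqref{eq.rgrad}.

\subsubsection*{The exponents $p>1/k$}
Here the constants may also depend on $p$. Put $q=kp/2>1/2$, and define $\Lambda$ by $\E r^q=W\Lambda^q$. By \eqref{eq.rgrad}, it suffices to show that $\log(e/\tau)\leq C\Lambda$.

The function $r$ vanishes outside $\cE$. So H\"older's inequality and \eqref{eq.small} give
\begin{equation}\label{eq.moments}
\E r^s\leq CW\Lambda^s,\qquad0<s\leq q.
\end{equation}
By Proposition \ref{prop.tail}, $W^{\geq d}(f)\leq CW\sqrt{\Lambda/d}$ for all $d\geq k$. The choice $d=k$ shows that $\Lambda\geq c$. We may therefore fix $d$ with $k\leq d\leq C\Lambda$ and $W^{\geq d}(f)\leq W/4$.

Choose $\rho\in(0,1/4]$ such that $s=1/2+2\rho\leq q$, and let $\varepsilon=\rho/(2\log(1/\rho))$. Since $r_{B_\ell}\leq\min(r,e^\ell)$ by \eqref{eq.count}, we have $r_{B_\ell}\leq r^se^{(1/2-2\rho)\ell}$. For any integer $\ell_0\geq d/\varepsilon$, Lemma \ref{lem.low} and \eqref{eq.moments} then yield
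\[
\nu\big(\ell_S>\ell_0,\ |U|\leq d\big)\leq CW(1+\Lambda^s)\sum_{\ell>\ell_0}e^{-\rho\ell}.
\]
As $\Lambda\geq c$, there is such an integer $\ell_0\leq C\Lambda$ for which the right-hand side is at most $W/4$. By \eqref{eq.marginal} and \eqref{eq.count},
\[
\frac W2\leq\nu(\ell_S\leq\ell_0)\leq We^{k\ell_0}\tau.
\]
Hence $\log(e/\tau)\leq2+k\ell_0\leq C\Lambda$. \qed

\begin{rem}
If $\partial_if(x)$ and $\partial_jf(x)$ are nonzero and $i\neq j$, then $\partial_{\{i,j\}}f(x)\neq0$. For $k=2$, Theorem \ref{thm.frac} is therefore closely related to the first order results of \cite{EG,EKLM}. There is no such pointwise relation in general. Let $f(x)=1$ exactly when the number of negative coordinates of $x$ is divisible by $3$. At the point $(1,\ldots,1)$, all first derivatives of $f$ are nonzero and all third derivatives vanish.
\end{rem}

\subsection{Proof of Corollary \ref{cor.kkl}}

Suppose that $\tau<n^{-2k/3}$. Then $M\leq n^{-k/3}$, and \eqref{eq.rcritical} gives $\E\sqrt r\geq cW\sqrt{\log n}$. The support of $r$ has measure at most $C\min(W,\beta)$, and $\E r^k\leq\sum_SI_S\leq n^k\tau$. By H\"older's inequality,
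\[
cW^{2k}(\log n)^k\leq\big(\E\sqrt r\big)^{2k}\leq C\min(W,\beta)^{2k-1}n^k\tau.
\]
This is the second alternative. \qed

\section{Further comments and remarks}\label{five}

\subsection{Optimality of the exponents}

\subsubsection{Majority}
Let $f=\Maj_n$ be the sign of $x_1+\cdots+x_n$, with $n$ odd and large. Then $W^{\geq k}(f)\geq c$ (cf. \cite[Section 5.3]{Odo}). The derivatives of order $k$ vanish outside $\{|\sum_ix_i|\leq2k\}$, a set of measure at most $Cn^{-1/2}$. Since $|\nabla^kf|\leq n^{k/2}$, we get
\[
\tau\leq Cn^{-1/2},\qquad\E|\nabla^kf|^p\leq Cn^{(kp-1)/2}.
\]
Thus $\E|\nabla^kf|^p\to0$ for $p<1/k$, and \eqref{eq.supercritical} fails at $p=1/k$. The same estimates at order one give $\E G_1f\leq C/\sqrt{\log n}$, while $\Var(f)=1$. So \eqref{eq.main} is false for $k=1$.

\subsubsection{Tribes}
Take $m=\lfloor2^b\log2\rfloor$ disjoint groups of $b$ variables, called tribes. Let $T_b=1$ if all the variables of some tribe equal $1$, and $T_b=-1$ otherwise. Then $\E T_b=1-2(1-2^{-b})^m=O(2^{-b})$.

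Let $Q$ be a set of $a$ coordinates, $1\leq a\leq k$, which meets exactly $j$ tribes. If $\partial_QT_b(x)\neq0$, then all the coordinates of these tribes outside $Q$ equal $1$. So $I_Q(T_b)\leq2^{a-jb}$. There are at most $m^j(jb)^a$ such sets, whence
\begin{equation}\label{eq.tribes}
\max_{|Q|=a}I_Q(T_b)\leq2^{k-b},\qquad\sum_{|Q|=a}I_Q(T_b)\leq Cb^a.
\end{equation}
For any Boolean $f$, inequality \eqref{eq.hyper} applied to the functions $\partial_if$ gives
\begin{equation}\label{eq.lowlevels}
1-W^{\geq k}(f)\leq(\E f)^2+3^k\sum_iI_i(f)^{3/2}.
\end{equation}
Hence $W^{\geq k}(T_b)\to1$ as $b\to\infty$. By \eqref{eq.tribes}, $\E|\nabla^kT_b|^p\leq Cb^{kp/2}$ for $0<p\leq2$, whereas $\log(1/M)$ and $\log(1/\tau)$ are at least $cb$ for large $b$. So the powers of the logarithms cannot be increased in Theorem \ref{thm.main}, in \eqref{eq.critical}, or in \eqref{eq.supercritical} for $p\leq2$.

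\subsubsection{A majority of tribes of different sizes}
Neither of these examples explains why the exponent in Theorem \ref{thm.main} is $1$ rather than $1/k$. The obstruction comes from functions whose weights $w_S$ live on many scales.

\begin{prop}\label{prop.sharp}
Let $k\geq2$. There are Boolean functions $f^{(N)}$, indexed by the odd integers $N$, such that $W^{\geq k}(f^{(N)})\to1$ and
\[
\E\,\Phi\big(G_kf^{(N)}\big)\longrightarrow0\qquad(N\to\infty)
\]
for every nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(u)=o(u)$ as $u\to\infty$.
\end{prop}

\begin{proof}
For $1\leq j\leq N$, let $b_j=2^{N+j}$ and let $Y_j$ be a copy of $T_{b_j}$, the copies being defined on disjoint blocks of variables. Put $Y=(Y_1,\ldots,Y_N)$ and $f=f^{(N)}=\Maj_N(Y)$.

The law of $Y$ is within total variation distance $CN2^{-2^N}$ of the uniform law. So $\E f\to0$, and the set $\Omega=\{|\sum_jY_j|\leq2k\}$ has measure at most $CN^{-1/2}$. The function $G_kf$ vanishes outside $\Omega$. For $i$ in block $j$ we have $I_i(f)\leq I_i(Y_j)$. By \eqref{eq.tribes}, $\sum_iI_i(f)^{3/2}\leq C\sum_jb_j2^{-b_j/2}\to0$. Thus $W^{\geq k}(f)\to1$ by \eqref{eq.lowlevels}.

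Given $S$, let $S_j$ be its intersection with block $j$, and let $P=\{j:S_j\neq\emptyset\}$. The multilinear expansion of $\Maj_N$ gives
\[
\partial_Sf=(\partial_P\Maj_N)(Y)\prod_{j\in P}\partial_{S_j}Y_j.
\]
The factors are independent, because the first one depends only on the blocks outside $P$. The first factor also vanishes outside $\Omega$. Writing $l=\max P$ and using \eqref{eq.tribes}, we obtain, for large $N$,
\[
I_S(f)\leq CN^{-1/2}\prod_{j\in P}I_{S_j}(Y_j),\qquad1+\log\big(1/I_S(f)\big)\geq cb_l.
\]
By \eqref{eq.tribes} again, the sum of $\prod_{j\in P}I_{S_j}(Y_j)$ over all $S$ with $\max P=l$ is at most $C(b_1+\cdots+b_l)^k\leq Cb_l^k$. Summing over $l$, we find $\E(G_kf)^2\leq C\sqrt N$. Therefore
\[
\E G_kf\leq\big(\mu(\Omega)\,\E(G_kf)^2\big)^{1/2}\leq C.
\]
For every $\varepsilon>0$ there is a number $D_\varepsilon$ such that $\Phi(u)\leq\varepsilon u+D_\varepsilon\one_{\{u>0\}}$ for all $u\geq0$. Hence $\E\Phi(G_kf)\leq C\varepsilon+CD_\varepsilon N^{-1/2}$. Let $N\to\infty$ and then $\varepsilon\to0$.
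\end{proof}

\subsection{Open questions}

The constants in \cite{HL} are explicit in $k$. Ours come from Theorem \ref{thm.KS} and from the choice of $\delta$ in Lemma \ref{lem.level}, and they deteriorate quickly as $k$ grows. What is the true growth of the best constants in \eqref{eq.main} and \eqref{eq.total}?

It is also natural to ask for a version of Theorem \ref{thm.main} for biased product measures, with the optimal dependence on the bias. Both the fourth moment estimate \eqref{eq.fourth} and inequality \eqref{eq.cover} would have to be modified.

\end{document}
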